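\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Condition Number Dependence of\\ Moreau-Yosida Importance Sampling with MALA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moreau-Yosida importance sampling runs a Markov chain on a smoothed log-concave target and reweights the output. For the Metropolis-adjusted Langevin algorithm (MALA) with isotropic proposals, we determine the smallest achievable cost per effective sample of estimating the mean. The answer holds for every log-concave target on $\Real^d$, $d\ge2$, up to factors depending only on $d$. It is an explicit function $K$ of the covariance eigenvalues and lies between $\kappa^{1/3}$ and $\kappa^{(d-1)/(d+1)}$, where $\kappa$ is the condition number of the covariance. The lower bound, of order $K/d^3$, holds for every step size and every log-concave importance density. For Gaussian targets the envelope attains it up to a polynomial in $d$. In fixed dimension, optimal smoothing beats every tuning of proximal MALA by a power of $\kappa$, although the effective sample size of its weights is only a fraction of order $1/K$ of the run. Keeping that fraction above $0.4$ with a standard step size, as currently recommended, forces a cost of order at least $\kappa$.
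\end{abstract}

\section{Introduction}
\label{sec:intro}

Many Bayesian computations reduce to estimating expectations under a density
\begin{equation}
\label{eq:target}
\pi(x)\;\propto\;e^{-\psi(x)},\qquad x\in\Real^d,
\end{equation}
where $\psi$ is convex but may be non-differentiable or infinite. Proximal Markov chain Monte Carlo (MCMC) handles such targets through the Moreau-Yosida envelope $\psi^\lambda$ of $\psi$. The proximal Metropolis-adjusted Langevin algorithm (P-MALA) of \citet{pereyra} uses $\nabla\psi^\lambda$ to propose moves and accepts them against $\pi$; its scaling with dimension is studied by \citet{crucinio}. \citet{svc} instead run the chain on $\pi^\lambda\propto e^{-\psi^\lambda}$ and correct by importance weights. They prove asymptotic normality of this Moreau-Yosida importance sampling (MY-IS) estimator for geometrically ergodic reversible chains, and they observe smaller variances than with P-MALA. Their analysis of $\lambda$ covers independent draws for a Gaussian target. For MCMC they recommend, on empirical grounds, that the effective sample size of the weights be $40\%$ to $80\%$ of the run, and they call for a closer study of this choice.

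We ask how much can be gained by tuning $\lambda$, and whether a different importance density could gain more. Our focus is on targets with widely separated scales, as arise when a prior shrinks some directions strongly or a constraint is nearly an equality. For unweighted MALA, worst-case lower bounds are linear in the condition number \citep{lst,wsc}. \citet{beskos} find the same order for random walk Metropolis on densities concentrated near a subspace, except in codimension one, where large and rarely accepted steps do better. See \citet{lz} for the sensitivity of gradient-based proposals to such differences of scale.

Less is known about weighted chains. \citet{fv} compare them with unweighted chains at the price of a factor equal to the largest weight. \citet{chak} optimize the importance density for the continuous-time Langevin diffusion, where no step size restriction is present. \citet{zhou} studies importance tempering for heavy tails. To our knowledge, none of the existing results identifies the best dependence on conditioning that reweighting can achieve.

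We identify it for MALA with isotropic proposals. Let $s_1\le\dots\le s_d$ be the eigenvalues of the covariance matrix $\Omega$ of $\pi$, let $\kappa=s_d/s_1$, and set
\begin{equation}
\label{eq:K}
K\;=\;\max_{1\le j\le d}\ \Bigl(\prod_{i=1}^{j}\frac{s_d}{s_i}\Bigr)^{1/(j+2)},
\qquad\text{so that}\qquad
\kappa^{1/3}\le K\le\kappa^{(d-1)/(d+1)}.
\end{equation}
In any fixed dimension $d\ge2$, optimally tuned MY-IS needs order $K$ iterations per effective sample to estimate the mean, and no log-concave importance density needs fewer. Neither statement requires smoothness or strong convexity. The reason for the sublinear rate is that the cost of slow mixing and the cost of uneven weights add. A bound through the spectral gap would multiply them. The best $\lambda$ balances the two costs, so for an ill-conditioned target it produces weights that the usual diagnostic would reject.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the lower bound, the matching upper bound, and the consequences for tuning and for the comparison with P-MALA. Section~\ref{sec:example} gives an example and Section~\ref{sec:discussion} discusses the scope of the results. Proofs are in the appendices.

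\section{Importance sampling with Markov chains}
\label{sec:setup}

Throughout, $d\ge2$, the function $\psi$ is closed and convex, and $0<\int e^{-\psi}<\infty$. Then $\psi$ attains its minimum, which we take to be $0$. The letters $c,C$ denote positive universal constants that may change between occurrences. The notation $\asymp_d$ indicates two-sided bounds with constants depending only on $d$, and similarly for other subscripts.

\subsection{Asymptotic variance}

Let $g$ be a density that is positive almost everywhere on $\{\pi>0\}$, let $w=\pi/g$, and let $\{X_t\}$ be a $g$-reversible chain with kernel $P$. The self-normalized estimator of $\theta=\E_\pi\xi$ is $\sum_t w(X_t)\xi(X_t)/\sum_t w(X_t)$. Put $F=w(\xi-\theta)$. For the stationary chain, define
\[
\sigma^2(\xi)\;=\;\lim_{n\to\infty}\frac1n\Var\Bigl(\sum_{t=1}^nF(X_t)\Bigr)\;\in\;[0,\infty],
\]
with $\sigma^2(\xi)=\infty$ if $F\notin L^2(g)$. When it is finite and the chain is ergodic, this is the variance in the central limit theorem for the estimator \citep{kv}. We measure performance on the mean by
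\[
V\;=\;\sup\bigl\{\sigma^2(\xi):\ \xi\text{ linear},\ \Var_\pi\xi=1\bigr\}.
\]
Thus $V$ is the number of iterations worth one independent draw from $\pi$, in the worst direction. If $\Xi$ is the asymptotic covariance of the estimated mean, then $V$ is the largest eigenvalue of $\Omega^{-1}\Xi$. We call $1+V$ the \emph{cost}.

\begin{definition}
\label{def:scheme}
An \emph{isotropic scheme with step size $h>0$} consists of a density $g$ as above and a Metropolis-Hastings kernel for $g$ of one of the following types. Here $\gamma_h$ is the $N(0,hI_d)$ density and $q$ is the proposal density.
\begin{enumerate}[label=(\roman*)]
\item The density $g=e^{-U}$ is log-concave, and $q(x,y)=\gamma_h\bigl(y-x+\frac h2\nabla U(x)\bigr)$.
\item The density $g$ is arbitrary, and $q(x,y)\le2\gamma_h(y-x)$.
\end{enumerate}
\end{definition}

Type (i) is MALA for $g$. We take $U$ closed and run the chain on the set of interior points of $\{U<\infty\}$ where $U$ is differentiable, which has full $g$-measure. Type (ii) includes random walk Metropolis and the form of the Barker proposal used by \citet{svc}.

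\subsection{Moreau-Yosida envelopes}

For $\lambda>0$, let $\psi^\lambda(x)=\min_y\{\psi(y)+\|x-y\|^2/(2\lambda)\}$, with minimizer $\prox_\psi^\lambda(x)$. In this paper MY-IS always means the scheme of type (i) with $g=\pi^\lambda\propto e^{-\psi^\lambda}$. The relative effective sample size $n_e/n$ of the weights \citep{kong} has population value
\[
\rho(\lambda)\;=\;\Bigl(\int\pi^2/\pi^\lambda\Bigr)^{-1}\;\in\;(0,1].
\]
Our bounds are expressed through the nondecreasing function
\[
D(t)\;=\;\prod_{i=1}^d\max\{1,t/s_i\}^{1/2}.
\]
It is the factor by which the covariance ellipsoid grows in volume when every semi-axis shorter than $\sqrt t$ is lengthened to $\sqrt t$. Since $D(t)=\max_{0\le j\le d}\prod_{i\le j}(t/s_i)^{1/2}$, definition \eqref{eq:K} says precisely that
\begin{equation}
\label{eq:balance}
D(t_*)\;=\;s_d/t_*\;=\;K\qquad\text{for}\qquad t_*:=s_d/K.
\end{equation}
We call $k=\#\{i:s_i<t_*\}\le d-1$ the number of \emph{stiff directions}.

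\section{Limits of Moreau-Yosida importance sampling}
\label{sec:main}

\subsection{A lower bound for isotropic schemes}

\begin{theorem}
\label{thm:lower}
For every log-concave $\pi$ and every isotropic scheme with step size $h$,
\[
1+V\;\ge\;c\max\Bigl\{\frac{s_d}{d^2h},\ D(h/d)\Bigr\}\;\ge\;\frac{cK}{d^3}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The first term is the time needed to cross the longest axis of $\pi$ by small steps. The second reflects how rarely a large step lands where $\pi$ has its mass. Two difficulties arise because $g$ and $h$ are unrestricted. The MALA drift may be arbitrarily large, and the chain may have negative autocorrelations that cancel part of the variance. For the first, we show that the mean squared jump of MALA is at most $2d(d+2)h$ on every log-concave density and at every step size (Lemma~\ref{lem:jump}). For the second, we show that a long jump cannot be likely in both directions (Lemma~\ref{lem:oneway}).

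\subsection{Optimality of the envelope}

\begin{theorem}
\label{thm:upper}
For every log-concave $\pi$, MY-IS has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $0<\tau<1$. For all $\lambda>0$, with $h=4\tau\lambda$,
\begin{equation}
\label{eq:additive}
1+V\;\asymp_{d,\tau}\;\frac{s_d}{\lambda}+\frac1{\rho(\lambda)},
\qquad\qquad\frac1{\rho(\lambda)}\;\asymp_d\;D(\lambda).
\end{equation}
\item There is a universal $C_1$ such that $\lambda=t_*/(C_1d^7)$ and $h=\lambda/d$ give
\[
V\;\le\;(Cd)^{5k+12}K.
\]
\end{enumerate}
Both upper bounds on $V$ also hold for $\sigma^2(\xi)$ whenever $\E_\pi|\xi-\theta|^4\le1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that for each log-concave target,
\[
\inf_{\text{isotropic schemes}}(1+V)\;\asymp_d\;\inf_{\text{MY-IS}}(1+V)\;\asymp_d\;K.
\]
In particular, tempering, Gaussian convolution, and enveloping only one convex summand of $\psi$ cannot improve the order. The fourth moment condition covers indicator functions, and hence the distribution function estimates behind credible intervals.

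The gap between the two theorems is polynomial in $d$ when $k$ is bounded. For Gaussian targets it is polynomial for all $k$. The next result is an MCMC counterpart, for the criterion $V$, of the analysis of independent draws in \citet[Theorem 3]{svc}.

\begin{theorem}
\label{thm:gauss}
Let $\pi$ be Gaussian and $h=\lambda/d$. Then MY-IS satisfies $V\le C\{ds_d/\lambda+d^{3/2}/\rho(\lambda)\}$. For $\lambda=t_*/\sqrt d$, this gives $V\le Cd^{3/2}K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

Thus, for every covariance matrix, the bound $cK/d^3$ is within a factor $Cd^{9/2}$ of the best lower bound that depends only on that matrix.

\subsection{Tuning}

\citet{svc} choose $\lambda$ so that $n_e/n\in[0.4,0.8]$, and then choose $h$ so that about $57\%$ of proposals are accepted. Their general ergodicity result for MALA assumes $h\le2\lambda$. The following covers both choices of $h$.

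\begin{corollary}
\label{cor:tuning}
For every log-concave $\pi$, MY-IS has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\rho(\lambda)\ge0.4$, and either $h\le4\lambda$ or the stationary acceptance rate is at least $1/2$. Then $1+V\ge c\kappa/d^2$.
\item If $h\le4\lambda$ and $1+V\le AK$, then $\rho(\lambda)\le C_{d,A}/K$, where $C_{d,A}$ depends only on $d$ and $A$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:tuning}.
\end{proof}

In fixed dimension the recommended window therefore loses a factor of order at least $\kappa/K\ge\kappa^{2/(d+1)}$ on every log-concave target. With one stiff direction, $\kappa/K=\kappa^{2/3}$. By \eqref{eq:balance} and \eqref{eq:additive}, the optimal order is recovered by holding $h/\lambda<4$ fixed and increasing $\lambda$ until
\[
\rho(\lambda)\;\asymp_d\;\lambda/s_d.
\]
This rule involves only the effective sample size and the largest posterior variance.

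\subsection{Comparison with proximal MALA}

\begin{theorem}
\label{thm:pmala}
Let $\pi$ be log-concave, and let $\chi$ be $0$, $\psi$, or $\psi^\lambda$ for any $\lambda>0$. Take $g=\pi$ and the Metropolis-Hastings kernel with proposal $N(x-\frac h2\nabla\chi(x),hI_d)$, for any $h>0$. Then
\[
1+V\;\ge\;\frac{cK_0}{d^9},\qquad\text{where}\qquad K_0=\frac{s_d}{\sqrt{s_1s_2}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pmala}.
\end{proof}

The three choices of $\chi$ give random walk Metropolis, MALA and P-MALA. The form of $K_0$ agrees with the special role of codimension one found by \citet{beskos}. From \eqref{eq:K}, $K_0\ge\kappa^{1/2}$ and
\[
K_0^{1/2}\;\le\;K\;\le\;K_0^{\max\{2/3,\,(d-1)/(d+1)\}}.
\]
So in fixed dimension, optimally tuned MY-IS improves on every tuning of P-MALA by a factor of order at least $\kappa^{\min\{1/6,\,1/(d+1)\}}$, on every log-concave target.

\begin{remark}
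All our lower bounds on $V$ are proved for the leading principal component of $\pi$. Up to a further factor $d$, they therefore also hold for the relative mean squared error $\operatorname{tr}\Xi/\operatorname{tr}\Omega$, which is at most $V$.
\end{remark}

\section{A shrinkage example}
\label{sec:example}

Consider a Gaussian likelihood with an $\ell_1$ penalty on $j$ coefficients, where $1\le j<d$:
\[
\psi(x)=\tfrac12\|x\|^2+\alpha\sum_{i=1}^j|x_i|,\qquad\alpha\ge1.
\]
The first $j$ variances are of order $\alpha^{-2}$ and the others equal $1$. For fixed $d$, the results above give the following orders in $\alpha$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $j=1$ & $j=2$ & $j\ge3$\\
\hline
Best P-MALA, lower bound on cost & $\alpha$ & $\alpha^2$ & $\alpha^2$\\
MY-IS tuned as in Corollary~\ref{cor:tuning}(a), lower bound on cost & $\alpha^2$ & $\alpha^2$ & $\alpha^2$\\
Best MY-IS and best isotropic scheme, cost & $\alpha^{2/3}$ & $\alpha$ & $\alpha^{2j/(j+2)}$\\
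Order-optimal $\lambda$, and its $\rho(\lambda)$ & $\alpha^{-2/3}$ & $\alpha^{-1}$ & $\alpha^{-2j/(j+2)}$\\
\hline
\end{tabular}
\end{center}
For $j=2$ the improvement over P-MALA is at least quadratic.

\section{Discussion}
\label{sec:discussion}

In fixed dimension, the Moreau-Yosida envelope is an order-optimal log-concave importance density for MALA. The room for improvement in the method of \citet{svc} lies in the choice of $\lambda$, and it amounts to a power of the condition number.

The results concern isotropic proposals and asymptotic variance; they do not address burn-in. If a linear preconditioner is used, the lower bounds apply to the transformed target. We have not optimized the powers of $d$, and we do not claim that the dependence on $k$ in Theorem~\ref{thm:upper}(b) is sharp. The separations are informative when $\kappa$ is large relative to these factors, so they do not conflict with the good behavior of the recommended window on well-conditioned targets. Hamiltonian Monte Carlo with more than one leapfrog step is not covered, and finding its analogue of $K$ remains open.

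\appendix

\section{Preliminaries}
\label{app:prelim}

We use orthonormal coordinates in which $\Omega=\operatorname{diag}(s_1,\dots,s_d)$. Except in Appendix~\ref{app:pmala}, the origin is the mean of $\pi$. We write $r(x)=\|\Omega^{-1/2}x\|$ and denote volume by $|\cdot|$. The following facts are standard.
\begin{enumerate}[label=(F\arabic*)]
\item A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\E e^{|\xi|/C_0}\le2$ for a universal $C_0$ \citep[Section 5]{lv}. Hence $\E\xi^4\le C$ and $\E|\xi|\ge c$.
\item A convex body $L$ with centroid $0$ satisfies $-L\subset dL$ \citep{schneider}. For $X$ uniform on any convex body $L$, the quantity $\wid_u(L)=\sup_{x,y\in L}\ip{u}{x-y}$ is at most $2\{d(d+2)\Var\ip uX\}^{1/2}$ \citep[Theorem 4.1]{kls}.
\item A log-concave density $g$ satisfies $\Var_gf\le C_P(g)\,\E_g\|\nabla f\|^2$ for Lipschitz $f$, with $C_P(g)\le C\,\E_g\|X-x_0\|^2$ for any point $x_0$ \citep{kls,bobkov}.
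\item Put $p(x)=\prox_\psi^\lambda(x)$ and $G(x)=(x-p(x))/\lambda$. Then $\nabla\psi^\lambda(x)=G(x)\in\partial\psi(p(x))$, and $\psi^\lambda$ is convex with $1/\lambda$-Lipschitz gradient. Consequently \citep[Theorem 2.1.5]{nesterov},
\[
\psi^\lambda(x)\ge\psi^\lambda(y)+\ip{G(y)}{x-y}+\tfrac\lambda2\|G(x)-G(y)\|^2.
\]
\end{enumerate}

Let $(X,Y)$ be consecutive states of the stationary chain. This pair is exchangeable. Inner products of functions are taken in $L^2(g)$, and $\Dir(f)=\ip f{(I-P)f}=\frac12\E\{f(X)-f(Y)\}^2$. If $\mu_F$ is the spectral measure of $F$, then $\sigma^2=\sigma^2(\xi)=\int\frac{1+u}{1-u}\,\mu_F(du)$. When $\sigma<\infty$, it follows that for all bounded $f$,
\begin{equation}
\label{eq:speclower}
\E\{F(X)+F(Y)\}^2\le4\sigma^2,\qquad\quad\ip F{(I+P)f}\le\sigma\sqrt{2\Dir(f)}.
\end{equation}
The first inequality uses $1-u\le2$. The second is Cauchy-Schwarz together with $1-u^2\le2(1-u)$. Conversely, for $F\in L^2(g)$,
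\begin{equation}
\label{eq:specupper}
\ip Ff^2\le R\,\Dir(f)\ \text{ for all bounded }f\qquad\Longrightarrow\qquad\sigma^2\le2R.
\end{equation}
To see this, extend the hypothesis to $L^2(g)$ by density, take $f=((1+\epsilon)I-P)^{-1}F$, and let $\epsilon\downarrow0$.

\begin{lemma}
\label{lem:levels}
Let $L_t=\{\psi\le t\}$, let $x_0$ minimize $\psi$, and let $T$ have density proportional to $e^{-t}|L_t|$ on $(0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item $\Pr(1\le T\le12d)\ge1/5$, and both $\E T^4$ and $\E_\pi(1+\psi)^4$ are at most $Cd^4$.
\item For all $u,x$, we have $|\ip u{x-x_0}|\le(1+\psi(x))\wid_u(L_1)$ and
\[
c\|\Omega^{1/2}u\|/d\;\le\;\wid_u(L_1)\;\le\;Cd\|\Omega^{1/2}u\|.
\]
\item If $L\supset L_1$ is a convex body and $\Pi_i$ deletes the $i$th coordinate, then $|\Pi_iL|\le Cd^2|L|/\sqrt{s_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We can realize $T$ as $\psi(X)$ plus an independent standard exponential variable, where $X\sim\pi$. Given $T$, the point $X$ is then uniform on $L_T$, and $\Pr(T\ge1)\ge1/e$. For $\beta=d/(d+1)$, convexity gives $\psi(x_0+\beta(x-x_0))\le\beta\psi(x)$. Integrating, $\E_\pi e^{\psi/(d+1)}\le\beta^{-d}\le e$. This yields the fourth moment bounds and $\E T\le d+2$. Hence $\Pr(T>12d)\le1/6$, and $1/e-1/6>1/5$.

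(b) The first claim holds because $x_0+(x-x_0)/(1+\psi(x))\in L_1$ whenever $\psi(x)<\infty$. Squaring it and integrating against $\pi$ gives the lower bound on the width. For the upper bound, (F2) gives
\[
\|\Omega^{1/2}u\|^2\ge\E\Var(\ip uX\mid T)\ge\Pr(T\ge1)\,\frac{\wid_u(L_1)^2}{4d(d+2)}.
\]

(c) The width is the support function of $L_1-L_1$, so by (b) this body contains $(c\sqrt{s_i}/d)e_i$. Thus $L$ has a chord parallel to $e_i$ of length $\ell\ge c\sqrt{s_i}/d$. The Steiner symmetral of $L$ along $e_i$ contains a double cone with base $\Pi_iL$ and total height $\ell$. Therefore $|L|\ge\ell|\Pi_iL|/d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{lemma}
\label{lem:jump}
Every isotropic scheme satisfies $\E\|X-Y\|^2\le2d(d+2)h$.
\end{lemma}

\begin{proof}
For type (ii) the left side is at most $2dh$. For type (i), an accepted move has $Y-X=-\frac h2\nabla U(X)+\sqrt hZ$, where $Z$ is the standard normal proposal noise. Taking the inner product with $Y-X$ and using $2\sqrt h\ip Z{Y-X}\le h\|Z\|^2+\|Y-X\|^2$, we obtain
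\[
\|X-Y\|^2\le h\ip{\nabla U(X)}{X-Y}+h\|Z\|^2.
\]
This also holds after a rejection. Let $H(x)=\sup\{\ip{\nabla U(x)}{x-y}:U(y)\le U(x)\}\ge0$. By exchangeability,
\[
\E\|X-Y\|^2\le2\E\bigl[\|X-Y\|^2\one\{U(Y)\le U(X)\}\bigr]\le2h(\E_gH+d).
\]
It remains to show that $\E_gH\le d(d+1)$. The function $H$ vanishes where $\nabla U=0$. For $t>\min U$, let $z_t$ be the centroid of the convex body $M_t=\{U\le t\}$. By (F2), $M_t-M_t\subset(d+1)(M_t-z_t)$. If $U(x)=t$, then $\nabla U(x)$ is an outer normal to $M_t$ at $x$, so
\[
H(x)\le(d+1)\ip{\nabla U(x)}{x-z_t}.
\]
Write $n$ for the unit outer normal, and note that $\ip n{x-z_t}\ge0$ on all of $\partial M_t$. The coarea formula in the interior of $\{U<\infty\}$ and the divergence theorem give
\[
\E_gH\le(d+1)\int e^{-t}\int_{\partial M_t}\ip n{x-z_t}\,dS\,dt=d(d+1)\int e^{-t}|M_t|\,dt=d(d+1).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:oneway}
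For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For every isotropic scheme and every $\ell>0$ with $h\le c_\eta\ell^2/d$, there is a set $S$ of ordered pairs of states such that
\begin{enumerate}[label=(\alph*)]
\item $P(x,\{y:(x,y)\in S\})\le\eta$ for every $x$;
\item if $|x_d-y_d|>\ell$, then $(x,y)\in S$ or $(y,x)\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For type (ii), take $S=\{|x_d-y_d|>\ell\}$ and use Chebyshev's inequality. For type (i), put $z(x,y)=\{y-x+\frac h2\nabla U(x)\}/\sqrt h$. A proposal is accepted with probability $\min\{1,e^{A(x,y)}\}$, where
\begin{equation}
\label{eq:logratio}
A(x,y)=U(x)-U(y)+\tfrac12\|z(x,y)\|^2-\tfrac12\|z(y,x)\|^2=-A(y,x).
\end{equation}
Let $\delta=\eta/4$, $M=\sqrt{2d/\delta}$ and $M'=M+\log(1/\delta)$. Let $S$ consist of the pairs $x\ne y$ satisfying at least one of the following:
\begin{enumerate}[label=(\arabic*)]
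\item $|z_d(x,y)|>\ell/(2\sqrt h)$;
\item $\bigl|\|z(x,y)\|^2-d\bigr|>M$;
\item $A(x,y)<\log\delta$;
\item $|U(y)-U(x)|\le M'$ and $|\partial_dU(y)|\ge\ell/h$.
\end{enumerate}
From any $x$, the probabilities of an accepted move satisfying (1), (2) and (3) are at most $4h/\ell^2$, $\delta$ and $\delta$, respectively. By convexity, on each line parallel to $e_d$ the points $y$ satisfying (4) lie in two intervals of length at most $2M'h/\ell$. The conditional proposal density of $y_d$ is at most $h^{-1/2}$, so (4) has probability at most $4M'\sqrt h/\ell$. This proves (a) for small enough $c_\eta$.

Suppose $|x_d-y_d|>\ell$ and neither $(x,y)$ nor $(y,x)$ satisfies any of (1)--(3). Then \eqref{eq:logratio} gives $|U(x)-U(y)|\le M'$. The identity $\frac h2\partial_dU(y)=\sqrt h\,z_d(y,x)-(x_d-y_d)$ gives $|\partial_dU(y)|\ge\ell/h$. So $(x,y)$ satisfies (4), which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
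Take $\xi(x)=x_d/\sqrt{s_d}$, and assume $\sigma^2=\sigma^2(\xi)<\infty$. Note that $\E_g|F|=\E_\pi|\xi|\in[c,1]$.

\emph{The bound $D(h/d)$.} Let $\omega=e^{-r^2/(2d)}$ and $f=\omega\operatorname{sign}(\xi)$. For any $m\in\Real^d$,
\[
\int\gamma_h(y-m)\omega(y)\,dy\le\prod_i\Bigl(1+\frac h{ds_i}\Bigr)^{-1/2}\le\frac1{D(h/d)}.
\]
Hence $\int q(x,y)\omega(y)\,dy\le\delta:=2/D(h/d)$ for every $x$. Since $f^2\le\omega$,
\[
\Dir(f)\le2\E\bigl[f(Y)^2\one\{X\ne Y\}\bigr]\le2\delta.
\]
Rejections contribute a nonnegative term to $\xi Pf$, and accepted moves contribute at least $-\delta|\xi|$. Therefore $\ip F{(I+P)f}\ge\E_\pi(|\xi|\omega)-\delta$. As $\E_\pi r^2=d$, the Markov and Cauchy-Schwarz inequalities give $\E_\pi(|\xi|\omega)\ge e^{-a/2}(\E_\pi|\xi|-a^{-1/2})$ for all $a>0$. For a suitable $a$ this exceeds a universal $c_0>0$. If $\delta\le c_0/2$, then \eqref{eq:speclower} gives $\sigma^2\ge c_0^2/(16\delta)$. Otherwise $D(h/d)\le4/c_0$. In both cases $1+\sigma^2\ge cD(h/d)$.

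\emph{The bound $s_d/(d^2h)$.} Now let $f=\max\{-1,\min\{\xi,1\}\}$ and $b=\ip Ff=\E_\pi(\xi f)\le1$. Since $\xi f\ge a(|\xi|-a)$ for $a\in[0,1]$, we have $b\ge b_0$ for a universal $b_0>0$. Apply Lemma~\ref{lem:oneway} with $\eta=b_0/12$ and $\ell=b_0\sqrt{s_d}/2$. If its condition on $h$ fails, then $s_d/(d^2h)\le C$ and there is nothing to prove.

Put $\Delta=f(X)-f(Y)$. Then
\begin{equation}
\label{eq:split}
2b=\ip F{(I+P)f}+\E[F(X)\Delta].
\end{equation}
We bound $\E|F(X)\Delta|$ on three events.
\begin{itemize}
\item On $\{|\Delta|\le b/2\}$, the contribution is at most $b/2$.
\item On $\{|F(X)|>2|F(Y)|\}$, we have $|F(X)|\le2|F(X)+F(Y)|$. By Cauchy-Schwarz and \eqref{eq:speclower}, the contribution is at most $4\sigma\sqrt{2\Dir(f)}$.
\item On the remaining event, $|X_d-Y_d|>\ell$, $|F(X)|\le2|F(Y)|$ and $|\Delta|\le2$. By Lemma~\ref{lem:oneway} and exchangeability, the contribution is at most
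\[
2\E\bigl[|F(X)|\one_S(X,Y)\bigr]+4\E\bigl[|F(Y)|\one_S(Y,X)\bigr]\le6\eta\le b/2.
\]
\end{itemize}
Using \eqref{eq:speclower} for the first term of \eqref{eq:split}, we conclude that $b\le5\sigma\sqrt{2\Dir(f)}$. Lemma~\ref{lem:jump} gives $\Dir(f)\le d(d+2)h/s_d$, so $\sigma^2\ge cs_d/(d^2h)$.

Finally, by \eqref{eq:balance}, either $h/d\ge t_*$ and $D(h/d)\ge K$, or $h/d<t_*$ and $s_d/(d^2h)\ge K/d^3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

In this section $g=\pi^\lambda$ and $W=\int e^{-\psi^\lambda}/\int e^{-\psi}$. By (F4), $\psi^\lambda=\psi(p)+\frac\lambda2\|G\|^2$ and $\psi\ge\psi(p)+\lambda\|G\|^2$. Hence
\begin{equation}
\label{eq:weight}
w(x)\le We^{-\lambda\|G(x)\|^2/2}.
\end{equation}
The function $\psi^\lambda$ has minimum $0$ at $x_0$, and $\{\psi^\lambda\le t\}$ lies within distance $\sqrt{2\lambda t}$ of $L_t$. In particular $e^{-\psi^\lambda}$ is integrable, and Lemma~\ref{lem:levels} can also be applied with $\psi^\lambda$ in place of $\psi$.

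\begin{lemma}
\label{lem:W}
There is a universal $C_1\ge1$ such that
\[
e^{-1/2}D(\lambda/d)\le1/\rho(\lambda)\le W\le CD(C_1d^7\lambda).
\]
Moreover, $C_P(g)\le Cd^4(s_d+\lambda)$.
\end{lemma}

\begin{proof}
For $1\le t\le12d$, we have $\{\psi^\lambda\le t\}\subset L_t+[-a,a]^d$ with $a=\sqrt{24d\lambda}$. Adding the segment $[-a,a]e_i$ to a convex body $L$ increases its volume by $2a|\Pi_iL|$. Add the $d$ segments in turn and use Lemma~\ref{lem:levels}(c). With Lemma~\ref{lem:levels}(a) for $\psi^\lambda$, this gives
\[
\int e^{-\psi^\lambda}\le5\int_1^{12d}e^{-t}|\{\psi^\lambda\le t\}|\,dt\le5\prod_i\bigl(1+Cd^{5/2}\sqrt{\lambda/s_i}\bigr)\int e^{-\psi}.
\]
The bound on $W$ follows from $1+x\le(1+1/d)\max\{1,dx\}$. Also $1/\rho=\E_\pi w\le W$.

Fix all but the first $j$ coordinates. The restriction of $\psi^\lambda$ has a minimizer $y_0$, and it exceeds its minimum at $y$ by at most $\|y-y_0\|^2/(2\lambda)$. Thus the conditional density of these $j$ coordinates under $g$ is at most the maximum of the $N(0,\lambda I_j)$ density. For $\omega=e^{-r^2/(2d)}$, it follows that $\E_g\omega\le\prod_{i\le j}(ds_i/\lambda)^{1/2}$ for every $j\ge0$. That is, $\E_g\omega\le1/D(\lambda/d)$. The Jensen and Cauchy-Schwarz inequalities now give $e^{-1/2}\le(\E_\pi\sqrt\omega)^2\le\E_g\omega/\rho$, which is the lower bound on $1/\rho$.

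Finally, Lemma~\ref{lem:levels}(b) shows that $\{\psi^\lambda\le1\}$ has diameter at most $Cd\sqrt{s_d}+2\sqrt{2\lambda}$. Applying parts (a) and (b) to $\psi^\lambda$ gives $\E_g\|X-x_0\|^2\le Cd^2(d^2s_d+\lambda)$. Now use (F3).
\end{proof}

Let $h=4\tau\lambda$ with $0<\tau<1$. For the rest of this section, put
\[
t=h(1-\tau),\qquad m(x)=x-\tfrac h2G(x),\qquad Q(x,dy)=\gamma_t(y-m(x))\,dy.
\]
We compare MALA with the kernel $Q$. A uniform lower bound on the MALA acceptance rate was obtained by \citet{liutong} for strongly log-concave targets and small steps. We need a pointwise bound on the kernel.

\begin{lemma}
\label{lem:minor}
For every $x$, $P(x,\cdot)\ge(1-\tau)^{d/2}Q(x,\cdot)$. The map $m$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
Let $y=m(x)+\sqrt hz$ and $\Gamma=G(x)-G(y)$. Expanding \eqref{eq:logratio} and applying (F4),
\begin{align*}
A(x,y)&=\psi^\lambda(x)-\psi^\lambda(y)+\tfrac12\ip{y-x}{G(x)+G(y)}+\tfrac h8\bigl(\|G(x)\|^2-\|G(y)\|^2\bigr)\\
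&\ge\tfrac12\ip{y-x}\Gamma+\tfrac\lambda2\|\Gamma\|^2+\tfrac h4\ip{G(x)}\Gamma-\tfrac h8\|\Gamma\|^2\\
&=\tfrac{\sqrt h}2\ip z\Gamma+\tfrac{\lambda(1-\tau)}2\|\Gamma\|^2\;\ge\;-\frac{\tau\|z\|^2}{2(1-\tau)}.
\end{align*}
The exponential of the last expression is at most the acceptance probability. Multiplying it by the proposal density gives $(1-\tau)^{d/2}\gamma_t(y-m(x))$. Adding (F4) to its version with $x,y$ exchanged gives $\ip{x-y}\Gamma\ge\lambda\|\Gamma\|^2$. Therefore $\|m(x)-m(y)\|^2\le\|x-y\|^2-h\lambda(1-\tau)\|\Gamma\|^2$.
\end{proof}

The next lemma explains why the two costs add. Although $\pi$ may be highly concentrated relative to $g$, a single step of $Q$ spreads it across the stiff directions. Write $\|\xi\|_4=(\E_\pi\xi^4)^{1/4}$.

\begin{lemma}
\label{lem:spread}
Let $\zeta(y)=\int\pi(x)\xi(x)\gamma_t(y-m(x))\,dx$. Then
\[
B:=\int\frac{\zeta^2}g\;\le\;C(1-\tau)^{-2d}\,\frac{W}{D(h/(Cd^2))}\,\|\xi\|_4^2.
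\]
\end{lemma}

\begin{proof}
Fix $x,x'$. Primes denote evaluation at $x'$, and bars denote the average of the values at $x$ and $x'$. We have
\[
\gamma_t(y-m)\gamma_t(y-m')=\gamma_{2t}(m-m')\,\gamma_{t/2}(y-\bar m).
\]
Also $\psi^\lambda(y)\le\psi(\bar p)+\|y-\bar p\|^2/(2\lambda)$ and $\bar m-\bar p=\lambda(1-2\tau)\bar G$. A Gaussian integration gives
\[
\int\gamma_{t/2}(y-\bar m)e^{\psi^\lambda(y)}dy\le\Bigl(1-\frac t{2\lambda}\Bigr)^{-d/2}\exp\Bigl\{\psi(\bar p)+\frac{\lambda^2(1-2\tau)^2\|\bar G\|^2}{2\lambda-t}\Bigr\}.
\]
Here $1-t/(2\lambda)\ge(1-\tau)^2$ and $(1-2\tau)^2=1-t/\lambda$. The exponent is thus at most $\psi(\bar p)+\frac\lambda2\|\bar G\|^2$, which by convexity is at most $\{\psi^\lambda(x)+\psi^\lambda(x')\}/2$. Hence
\[
\int\frac{\gamma_t(y-m)\gamma_t(y-m')}{g(y)}\,dy\le(1-\tau)^{-d}\,\frac{\gamma_{2t}(m-m')}{\sqrt{g(x)g(x')}}.
\]
By \eqref{eq:weight}, $\pi/\sqrt g\le\sqrt{W\pi}\,e^{-\lambda\|G\|^2/4}$. This last factor absorbs the drift. Indeed, $x-x'=m-m'+\frac h2G-\frac h2G'$, so Cauchy-Schwarz gives
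\[
\|x-x'\|^2\le\Bigl(4t+\frac{2h^2}\lambda\Bigr)\Bigl(\frac{\|m-m'\|^2}{4t}+\frac\lambda4\|G\|^2+\frac\lambda4\|G'\|^2\Bigr).
\]
The first factor on the right equals $4t_1$, where $t_1=h(1+\tau)$, and $(t_1/t)^{d/2}\le(1-\tau)^{-d}$. With $u=\sqrt\pi\,|\xi|$, we obtain
\[
B\le(1-\tau)^{-2d}\,W\iint u(x)u(x')\gamma_{2t_1}(x-x')\,dx\,dx'.
\]

We finish with a weighted Schur test. Let $\omega(x)=\exp\{-\sum_i|x_i|/(2C_0d\sqrt{s_i})\}$. By convexity of the exponential and (F1), $\E_\pi\omega^{-2}\le2$. Since $2uu'\le u^2\omega'/\omega+u'^2\omega/\omega'$, the double integral is at most
\[
\E_\pi(\xi^2/\omega)\,\sup_x(\omega*\gamma_{2t_1})(x)\le\sqrt2\,\|\xi\|_4^2\prod_i\min\bigl\{1,\,4C_0d\sqrt{s_i/h}\bigr\}.
\]
The product equals $1/D(h/(16C_0^2d^2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $\E_\pi\xi=0$ and $\|\xi\|_4\le1$. Up to a constant this includes standardized linear functions, by (F1). Let $f$ be bounded, and put $v(x)=\int\{f(y)-f(x)\}^2Q(x,dy)$. By Lemma~\ref{lem:minor},
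\[
\E_gv\le2(1-\tau)^{-d/2}\Dir(f).
\]
We have $(f-Qf)^2\le v$. For a unit vector $e$, the derivative of $\gamma_t*f$ at $m(x)$ in direction $e$ equals $t^{-1/2}\E[\{f(m(x)+\sqrt tZ)-f(x)\}\ip Ze]$. Since $m$ is $1$-Lipschitz, it follows that $\|\nabla Qf\|^2\le v/t$ almost everywhere. By (F3),
\[
\Var_gf\le2\E_g(f-Qf)^2+2\Var_g(Qf)\le2\{1+C_P(g)/t\}\,\E_gv.
\]
Now $\ip Ff=\ip F{f-Qf}+\int\zeta f$, where $\int\zeta=0$ and $\E_gF^2\le W$. Hence
\[
|\ip Ff|\le\sqrt{W\,\E_gv}+\sqrt{B\Var_gf}.
\]
Combining these bounds with \eqref{eq:specupper} and Lemmas~\ref{lem:W} and~\ref{lem:spread} gives
\begin{equation}
\label{eq:master}
\sigma^2(\xi)\le C(1-\tau)^{-3d}D(C_1d^7\lambda)\Bigl\{1+\frac{d^4(s_d+\lambda)}{h\,D(h/(Cd^2))}\Bigr\}.
\end{equation}

(a) For $a\ge1$, $D(\lambda)\le D(a\lambda)\le a^{d/2}D(\lambda)$. So Lemma~\ref{lem:W} gives $1/\rho(\lambda)\asymp_dD(\lambda)$. The right side of \eqref{eq:master} is at most a constant depending on $d,\tau$ times $D(\lambda)+s_d/\lambda$. Theorem~\ref{thm:lower} gives the reverse bound.

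(b) Here $\tau=1/(4d)$, so $(1-\tau)^{-3d}\le C$. By \eqref{eq:balance}, $D(C_1d^7\lambda)=K$ and $d^4(s_d+\lambda)/h\le Cd^{12}K$. Only $k$ factors of $D(t_*)$ exceed $1$, so $D(h/(Cd^2))\ge(Cd^{10})^{-k/2}K$. Substitution in \eqref{eq:master} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

\begin{proof}
Here $g=N(0,\Omega+\lambda I_d)$ and $\tau=1/(4d)$. Put $b_i=\lambda/(s_i+\lambda)$. The kernel $Q$ of Lemma~\ref{lem:minor} is a product of Gaussian autoregressions with coefficients $a_i=1-b_i/(2d)\in(0,1)$. It is a positive operator, reversible for $\nu=N(0,\operatorname{diag}(v_i))$, where
\[
v_i=\frac{h(1-\tau)}{1-a_i^2}=(s_i+\lambda)\frac{1-\tau}{1-\tau b_i}.
\]
Thus $\nu\le(1-\tau)^{-d/2}g$. By Lemma~\ref{lem:minor}, the Dirichlet form of $Q$ in $L^2(\nu)$ is at most $(1-\tau)^{-d}\Dir\le C\Dir$.

Let $\xi=\sum_ju_jx_j/\sqrt{s_j}$ with $\|u\|=1$, and let $F_\nu=\pi\xi/\nu$. Since $\ip Ff=\ip{F_\nu}f_\nu$, Cauchy-Schwarz in the spectral representation of $Q$ and \eqref{eq:specupper} give
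\[
\sigma^2(\xi)\le C\sum_{n\ge0}\ip{F_\nu}{Q^nF_\nu}_\nu.
\]
These terms are Gaussian integrals. Put $\beta_i=1-s_i/v_i$. In coordinate $i$, the measure $\pi_i(x)Q_i^n(x,dy)\{\pi_i(y)/\nu_i(y)\}\,dx$ has mass $(1-a_i^{2n}\beta_i^2)^{-1/2}$. After normalization it is centered Gaussian, and $x,y$ have covariance $s_ia_i^n(1-\beta_i)/(1-a_i^{2n}\beta_i^2)$. Therefore
\[
\ip{F_\nu}{Q^nF_\nu}_\nu=\sum_ju_j^2\,\frac{a_j^n(1-\beta_j)}{1-a_j^{2n}\beta_j^2}\ \prod_i(1-a_i^{2n}\beta_i^2)^{-1/2}.
\]
Since $-1/(4d-1)\le\beta_i\le b_i$, this is at most $Ca_d^n\prod_i(1-a_i^{2n}b_i^2)^{-1/2}$. For every $n$, the last product is at most $\prod_i(1-b_i^2)^{-1/2}=1/\rho(\lambda)$. For $n\ge d^{3/2}$ it is at most $C$, because
\[
a_i^{2n}b_i^2\le b_i^2e^{-nb_i/d}\le(d/n)^2\le1/d.
\]
As $\sum_na_d^n=2d(1+s_d/\lambda)$, the first claim follows.

For the second, write $\rho(\lambda)^{-2}=\prod_i\phi(\lambda/s_i)$, where $\phi(x)=(1+x)^2/(1+2x)$. The function $\phi$ is increasing, $\phi(x)/x$ is decreasing, and $\phi(x)\le1+x^2$. Hence $\phi(x/\sqrt d)\le(1+1/d)\max\{1,x\}$. This gives $1/\rho(t_*/\sqrt d)\le\sqrt e\,D(t_*)=\sqrt e\,K$, while $ds_d/\lambda=d^{3/2}K$.
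\end{proof}

\section{Proof of Corollary~\ref{cor:tuning}}
\label{app:tuning}

\begin{proof}
(a) The slab $\{|x_1|\le2\sqrt{s_1}\}$ has $\pi$-probability at least $3/4$. By Cauchy-Schwarz, its $\pi^\lambda$-probability is at least $(3/4)^2\rho(\lambda)\ge0.2$. So the supremum $M$ of the marginal density of $x_1$ under $\pi^\lambda$ is at least $c/\sqrt{s_1}$. Let $\varsigma^2$ be the variance of this marginal. The proof of Lemma~\ref{lem:W} gives $M\le\lambda^{-1/2}$, and (F1) gives $M\le1/\varsigma$. Hence $\lambda\le Cs_1$ and $\varsigma^2\le Cs_1$.

If $h\le4\lambda$, then $h\le Cs_1$. For the other case, split according to whether $Y_1$ is within $2\varsigma$ of its mean. This gives $\Pr(X\ne Y)\le1/4+4\varsigma/\sqrt h$, so an acceptance rate of at least $1/2$ also forces $h\le Cs_1$. Now apply Theorem~\ref{thm:lower}.

(b) Theorem~\ref{thm:lower} gives $\lambda\ge h/4\ge ct_*/(Ad^2)$. By Lemma~\ref{lem:W}, $1/\rho(\lambda)\ge e^{-1/2}D(ct_*/(Ad^3))\ge K/C_{d,A}$.
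\end{proof}

\section{Proof of Theorem~\ref{thm:pmala}}
\label{app:pmala}

\begin{proof}
We use only that $\chi$ is convex and $0\le\chi\le\psi$. Place the origin at a minimizer of $\psi$, so that $r\le Cd(1+\psi)$ by Lemma~\ref{lem:levels}(b). Let $\xi=x_d/\sqrt{s_d}$ and $\Delta=X_d-Y_d$. Since $g=\pi$, the measure $\mu_F$ is a probability, and Jensen's inequality gives
\[
1+\sigma^2(\xi)=\int\frac2{1-u}\,\mu_F(du)\ge\frac2{\Dir(\xi)}=\frac{4s_d}{\E\Delta^2}.
\]
It thus suffices to show that $\E\Delta^2\le Cd^9\sqrt{s_1s_2}$.

By exchangeability, $\E\Delta^2\le2\E[\Delta^2\one\{r(Y)\le r(X)\}]$. The right side can only increase if $Y$ is replaced by the proposal $X-\frac h2\nabla\chi(X)+\sqrt hZ$, and we make this replacement. Condition on $X=x$, and write $r=r(x)$ and $J=2r\sqrt{s_d}\,|\partial_d\chi(x)|$. On $\{r(Y)\le r\}$ we have $|\Delta|\le2r\sqrt{s_d}$ and, as in Lemma~\ref{lem:jump},
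\[
\Delta^2\le h|\Delta|\,|\partial_d\chi(x)|+hZ_d^2\le h(J+Z_d^2).
\]
If $d\ge3$, the event forces $(Y_1,Y_2)$ into an ellipse with semi-axes $r\sqrt{s_1}$ and $r\sqrt{s_2}$. This has probability at most $r^2\sqrt{s_1s_2}/(2h)$ and is independent of $Z_d$. If $d=2$, the event forces $|Y_1|\le r\sqrt{s_1}$. This has probability at most $r\sqrt{s_1/h}$ and is independent of $Z_2$, while
\[
\E\min\{h(J+Z_2^2),\,4r^2s_2\}\le2r\sqrt{hs_2(1+J)}.
\]
In both cases,
\begin{equation}
\label{eq:pmalajump}
\E\Delta^2\le4\sqrt{s_1s_2}\ \E_\pi[r^2(1+J)].
\end{equation}

By Lemma~\ref{lem:levels}(a), $\E_\pi r^2\le Cd^4$. On each chord of $L_t$, the function $\chi$ is convex with values in $[0,t]$, so its total variation is at most $2t$. By Lemma~\ref{lem:levels}(c),
\[
\int_{L_t}|\partial_d\chi|\le2t\,|\Pi_dL_{t+1}|\le Cd^2t\,|L_{t+1}|/\sqrt{s_d}.
\]
Since $(1+\psi)^3e^{-\psi}\le\int_\psi^\infty(1+t)^3e^{-t}dt$, Fubini's theorem gives
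\[
\sqrt{s_d}\ \E_\pi\bigl[(1+\psi)^3|\partial_d\chi|\bigr]\le Cd^2\,\frac{\int_0^\infty(1+t)^4e^{-t}|L_{t+1}|\,dt}{\int e^{-\psi}}\le Cd^2\,\E T^4\le Cd^6.
\]
Hence $\E_\pi(r^2J)\le Cd^9$, and \eqref{eq:pmalajump} completes the proof.
\end{proof}

\end{document}
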